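\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Bb}{\mathbb B}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Solution Uniqueness for All Tuning Parameters under Multiple Convex Constraints: Sharp Dimension Bounds with Applications to the Sparse Fused LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a generic measurement matrix makes the solution of a regression problem with $r$ convex constraints $g_i(x)\le\eta_i$ unique for all data and all bounds $\eta_i$ at once, provided the constraints are strictly feasible and the fit is not exact. For convex piecewise affine functions the answer is yes for every $r$. For general convex functions we prove that, for almost every matrix, every solution set has dimension at most $\lfloor (r-1)/2\rfloor$. For $r\ge2$ gauges the bound is $\lfloor (r-2)/2\rfloor$. Both bounds are attained for every $r$ and every number of measurements. Thus two convex constraints or three norm constraints always give uniqueness, whereas three convex constraints or four norm constraints need not. The proof rests on a sharp version of the Ewald--Larman--Rogers--Zalgaller theorem that applies to all parallel sections of a convex set simultaneously. For the penalized problem the sharp bound is $r-1$, even for piecewise affine functions. As an application, the two standard forms of the sparse fused LASSO are shown to have different sets of unique solutions for almost all underdetermined data.
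\end{abstract}

%-------------------------------------------------------------
\section{Introduction}

Many estimators in statistics and signal recovery impose several kinds of structure on one vector. The sparse fused LASSO \cite{TSRZK05}, for instance, controls both the $\ell_1$-norm and the total variation. Such an estimator is written either in the constrained form
\begin{equation}\label{eqn:C}
 \min_{x\in\Pcal}\ f(Ax-y)\quad\text{subject to}\quad g_1(x)\le\eta_1,\ \ldots,\ g_r(x)\le\eta_r,
\end{equation}
or in the penalized form
\begin{equation}\label{eqn:L}
 \min_{x\in\Pcal}\ f(Ax-y)+\sum_{i=1}^r\lambda_i\,g_i(x).
\end{equation}
Here $A\in\R^{m\times N}$, $y\in\R^m$, the loss $f:\R^m\to\R$ is $C^1$ and strictly convex, each $g_i:\R^N\to\R$ is convex, and $\Pcal\subseteq\R^N$ is closed and convex. The tuning parameters are $\eta\in\R^r$ and $\lambda\in\R^r_+$. When $m<N$, either problem may have many solutions.

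Mousavi and Shen \cite{MS19} treat both forms for convex piecewise affine (PA) functions $g_i$ and polyhedral $\Pcal$, under the names basis pursuit denoising II-like (BPDN-II-like) and LASSO-like problem. Extending \cite{Gilbert17,ZYC15}, they use dual variables to decide whether a given vector is the unique solution of a given instance. A second line of work shows that uniqueness is automatic for a generic matrix. This was proved for the LASSO in \cite{Tib13}, for the generalized LASSO with almost every $y$ in \cite{AT19}, and for an arbitrary polyhedral norm in \cite{ST22}; conditions for general polyhedral penalties are given in \cite{EDA24}. These results concern one fixed penalty. With several functions $g_i$, the exceptional set of matrices depends on the tuning parameters, and there are uncountably many of those. The distinction matters because tuning parameters are usually chosen after $A$ and $y$ have been seen.

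The multiple constraints admitted in \cite{MS19}, and the two versions of the sparse fused LASSO considered there, therefore suggest the following question. \emph{For almost every $A$, is the solution unique for all $y$ and all tuning parameters simultaneously? Does the answer depend on the form of the problem, or on the functions being PA?}

Some instances have to be excluded. By strict convexity of $f$, all solutions of an instance have the same image $Ax$. We call a solvable instance of (\ref{eqn:C}) or (\ref{eqn:L}) \emph{regular} if $\nabla f(Ax-y)\ne0$ at its solutions and, in the case of (\ref{eqn:C}), some point of $\Pcal$ satisfies all $r$ inequalities strictly. For least squares, the first condition says that the residual is nonzero. Neither condition can be dropped (cf.\ Remark~\ref{rem:regular}). We prove that for almost every $A$ the solution sets of all regular instances obey the following dimension bounds, and that every entry is best possible for all $m,r\ge1$.
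\begin{center}
\begin{tabular}{l|c|c}
 functions $g_i$ and set $\Pcal$ & problem (\ref{eqn:C}) & problem (\ref{eqn:L})\\ \hline
 PA and polyhedral, or semialgebraic & $0$ & $r-1$\\
 gauges (e.g., norms) and a cone & $\max\{0,\lfloor (r-2)/2\rfloor\}$ & $r-1$\\
 arbitrary convex & $\lfloor (r-1)/2\rfloor$ & $r-1$
\end{tabular}
\end{center}
In particular, convexity alone gives uniqueness in (\ref{eqn:C}) for two constraints. On the other hand, there are three convex functions for which uniqueness fails, at a suitable $\eta$, for \emph{every} matrix with nonzero maximal minors. For norms the threshold lies between three and four.

With $\eta$ fixed, generic uniqueness in (\ref{eqn:C}) is essentially the theorem on shadow boundaries of Ewald, Larman and Rogers \cite{ELR70} and Zalgaller \cite{Zal72}. With $\eta$ free, their covering method at a scale $\eps$ yields a bound of order $\eps^{k-r/2}$ on the measure of the matrices that admit a $k$-dimensional solution set. This bound does not tend to zero when $r=2k$, which is exactly the case needed for two convex functions or three norms. The main work of the paper is to settle this endpoint and to show that nothing beyond it is true. Section~\ref{subsect:comparison} discusses the related literature in convex geometry.

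The paper proceeds as follows. Section~\ref{sect:prelim} introduces contact systems and decomposes them into cells. Section~\ref{sect:sections} proves the theorem on parallel sections, and Section~\ref{sect:bounds} derives the dimension bounds from it. Section~\ref{sect:sharp} shows that the bounds are attained. Section~\ref{sect:fused} treats the sparse fused LASSO, and Section~\ref{sect:conclusion} concludes.

{\it Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\Bb$ for its closed unit ball, $N(A)$ for the null space of $A$, and $A_{\bullet I}$ for the columns of $A$ indexed by $I$. The Lebesgue measure of a set $S$, in the linear space indicated by the context, is $|S|$; the zero space has measure one. The set of maximizers of $z\mapsto\nu^Tz$ on $K$ is $F(K;\nu)$. An affine function \emph{supports} a convex function $\phi$ at $\theta$ if it is a minorant of $\phi$ that equals $\phi$ at $\theta$. A \emph{gauge} is a nonnegative, positively homogeneous convex function. Finally, $g:=(g_1,\ldots,g_r)^T$.

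%-------------------------------------------------------------
\section{Preliminary: Contact Systems and Their Cells}\label{sect:prelim}

Fix integers $m,k\ge1$ and $r\ge0$, and put $n:=m-1+r$. We identify a vector $z=(a,p)\in\R\times\R^n=\R^m\times\R^r$ with the affine function $z(\theta):=a+p^T\theta$ on $\R^n$, and call $p$ its slope. Let
\[
 L:=\R^{m-1}\times\{0\}\subseteq\R^n,\qquad H:=\R\times L\cong\R^m .
\]
Thus $H$ consists of the affine functions that do not depend on the last $r$ variables.

A \emph{contact system of type $(m,r)$} is a compact set $\Gamma$ of tuples $\gamma=(\theta,z_0,\ldots,z_{k+1})$, where $\theta\in\R^n$ and $z_i=(a_i,p_i)\in\R\times\R^n$, such that
\begin{itemize}
 \item[(C1)] $z_i'(\theta)\le z_i(\theta)$ for all $\gamma,\gamma'\in\Gamma$ and $0\le i\le k+1$;
 \item[(C2)] $z_i-z_0\in H$ for all $\gamma\in\Gamma$ and $1\le i\le k$.
\end{itemize}
Here and below, primed symbols denote the components of $\gamma'$. Condition (C1) says that $z_i$ supports at $\theta$ the finite convex function with the max-formulation
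\begin{equation}\label{eqn:phi}
 \phi_i:=\max_{\gamma'\in\Gamma}z_i'(\cdot).
\end{equation}
Define
\[
 c(\gamma):=(z_1-z_0,\ldots,z_k-z_0)\in H^k,\qquad \pi(\gamma):=p_0+\cdots+p_{k+1}\in\R^n .
\]
Our goal is to show that $c(\Gamma)$ is a null set in $H^k$ when $r\le2k$.

The component $z_{k+1}$ does not affect $c$, so we are free to choose it. We call $\Gamma$ \emph{standard} if $z_{k+1}$ is always the tangent to $\frac12\|\cdot\|^2$ at $\theta$. In the rest of this section $n\ge1$, the system $\Gamma$ is standard and nonempty, and $C$ denotes constants that depend only on $\Gamma,m,r,k$. Put
\begin{equation}\label{eqn:Phi}
 \Phi:=\phi_0+\cdots+\phi_k+\tfrac12\|\cdot\|^2 .
\end{equation}
For $\gamma\in\Gamma$, the function $z_0+\cdots+z_{k+1}$ supports $\Phi$ at $\theta$, so $\pi(\gamma)\in\partial\Phi(\theta)$. Since $\Phi$ is finite and $1$-strongly convex, its conjugate $\Phi^*$ is finite, grows superlinearly, and has a $1$-Lipschitz gradient. For $0<\eps\le1$ and $p\in\R^n$ define
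\[
 M_\eps(p):=\big\{q\in\R^n \,\big|\, \Phi^*(p+q)+\Phi^*(p-q)-2\Phi^*(p)\le\eps\big\}.
\]
This is a functional version of the regions of Macbeath \cite{Mac52}. It is a compact convex set, symmetric about the origin, and it contains $\sqrt\eps\,\Bb$. Moreover, $M_\eps(p)\subseteq C\Bb$ for $p\in\pi(\Gamma)$. The first lemma is the usual covering property of such regions; cf.\ \cite{ELR70}.

\begin{lemma}\label{lem:cover}
Let $Z\subseteq\pi(\Gamma)$ be compact and $0<\eps\le1$. There are finitely many points $p^j\in Z$ such that, with $M_j:=M_\eps(p^j)$,
\begin{itemize}
 \item[(i)] the sets $p^j+\frac1{16}M_j$ cover $Z$;
 \item[(ii)] no point lies in more than $1200^n$ of the sets $p^j+\frac18M_j$. In particular, $\sum_j|M_j|\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript $\eps$. For a given $p$, let
\begin{equation}\label{eqn:Delta}
 \Delta(v):=\Phi^*(v)-\Phi^*(p)-\nabla\Phi^*(p)^T(v-p).
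\end{equation}
This function is convex and nonnegative, and it has the same second differences as $\Phi^*$. Hence $\Delta\le\eps$ on $p+M(p)$. If $p'\in p+\frac12M(p)$ and $q\in\frac12M(p)$, then $\Delta(p'+q)+\Delta(p'-q)-2\Delta(p')\le2\eps$, so $q/2\in M(p')$ by convexity. Thus $M(p)\subseteq4M(p')$. If $p'\in p+\frac18M(p)$, this gives $p\in p'+\frac12M(p')$, and the roles of $p$ and $p'$ can be exchanged. Therefore
\begin{equation}\label{eqn:slow}
 p'\in p+\tfrac18M(p)\quad\Longrightarrow\quad \tfrac14M(p)\subseteq M(p')\subseteq4M(p).
\end{equation}

Choose a maximal family of points $p^j\in Z$ for which the sets $Q_j:=p^j+\frac1{300}M_j$ are pairwise disjoint. It is finite by a volume comparison. For $p\in Z$, the set $p+\frac1{300}M(p)$ meets some $Q_j$, say at $v$. By (\ref{eqn:slow}), $M(p)\subseteq4M(v)\subseteq16M_j$. Hence $p\in p^j+\frac{17}{300}M_j$, which proves (i). If a point $v$ lies in $p^j+\frac18M_j$, then (\ref{eqn:slow}) gives $Q_j\subseteq v+M(v)$ and $|Q_j|\ge1200^{-n}|M(v)|$. Disjointness of the $Q_j$ bounds the number of such $j$. Since all the sets $p^j+\frac18M_j$ lie in $C\Bb$, statement (ii) follows.
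\end{proof}

The next lemma shows that the sum $\pi(\gamma)$ controls every component of $\gamma$.

\begin{lemma}\label{lem:cell}
Let $\gamma,\gamma'\in\Gamma$, $p:=\pi(\gamma)$ and $M:=M_\eps(p)$, and suppose $p':=\pi(\gamma')\in p+\frac12M$. Then
\begin{itemize}
 \item[(i)] $(\theta'-\theta)^Tq\le2\eps$ for all $q\in M$;
 \item[(ii)] $0\le z_i(\theta)-z_i'(\theta)\le\eps$ for $0\le i\le k+1$;
 \item[(iii)] $p_i'-p_i\in4M$ for $0\le i\le k+1$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\nabla\Phi^*(p)=\theta$ and $\nabla\Phi^*(p')=\theta'$, and the function (\ref{eqn:Delta}) equals $\Delta(v)=\Phi^*(v)+\Phi(\theta)-\theta^Tv$. For $q\in M$, convexity gives $\eps\ge\Delta(p'+q/2)\ge\Delta(p')+\frac12(\theta'-\theta)^Tq$, which proves (i).

Since $\sum_iz_i'$ supports $\Phi$ and has slope $p'$, its value at $\theta$ is $\theta^Tp'-\Phi^*(p')$. Hence
\begin{equation}\label{eqn:gaps}
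 \sum_{i=0}^{k+1}\big(z_i(\theta)-z_i'(\theta)\big)=\Delta(p')\le\eps .
\end{equation}
Each term is nonnegative by (C1), which proves (ii).

For (iii), put $q:=p_i'-p_i$. Any affine minorant $z$ of $\Phi$ with slope $v$ satisfies $\Delta(v)\le\Phi(\theta)-z(\theta)$. Apply this to $z_i'+\sum_{j\ne i}z_j$ and to $z_i+\sum_{j\ne i}z_j'$. By (\ref{eqn:gaps}) we obtain $\Delta(p+q)\le\eps$ and $\Delta(p'-q)\le\eps$. Also $\Delta(2p-p')\le\eps$, because $2p-p'\in p+M$. Averaging the last two points gives $\Delta(p-q/2)\le\eps$. Since $\Delta(p)=0$, it follows that $\Delta(p\pm q/4)\le\eps/2$. Thus $q/4\in M$.
\end{proof}

Call a contact system, standard or not, \emph{normalized} if all its tuples satisfy $\|\theta\|\le2$, $|a_i|\le1$ and $\|p_i\|\le4\sqrt n$ for every $i$. Each cell of $\Gamma$ can be rescaled to a normalized system.

\begin{lemma}\label{lem:rescale}
Let $p\in\pi(\Gamma)$ and $M:=M_\eps(p)$. There are an invertible matrix $T$ with $\Bb\subseteq TM\subseteq\sqrt n\,\Bb$ and an affine bijection $\mathcal R$ of the space of tuples, with $\pi(\mathcal R\gamma')=T(\pi(\gamma')-p)$, that have the following property. For every compact $\Lambda\subseteq\Gamma$ with $\pi(\Lambda)\subseteq p+\frac18M$, the set $\mathcal R\Lambda$ is a normalized contact system of type $(m,r)$, and
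\begin{equation}\label{eqn:rescale}
 |c(\Lambda)|\ \le\ C\,\eps^{k-r/2}\,|M|\,|c(\mathcal R\Lambda)| .
\end{equation}
\end{lemma}

\begin{proof}
John's ellipsoid theorem provides $T$ with $\Bb\subseteq TM\subseteq\sqrt n\,\Bb$. After composing $T$ with an orthogonal map, we may assume $TL=L$. Fix $\gamma\in\Gamma$ with $\pi(\gamma)=p$, and let $\mathcal R\gamma'$ have the components
\[
 \wt\theta:=\eps^{-1}T^{-T}(\theta'-\theta),\qquad
 \wt z_i:=\Big(\eps^{-1}\big(z_i'(\theta)-z_i(\theta)\big),\ T(p_i'-p_i)\Big).
\]
As an affine function, $\wt z_i(\vartheta)=\eps^{-1}(z_i'-z_i)(\theta+\eps T^T\vartheta)$. Hence (C1) is preserved. Condition (C2) is preserved because $TL=L$, and Lemma~\ref{lem:cell} shows that $\mathcal R\Lambda$ is normalized.

On each factor $H$ of $H^k$, the rescaling acts as an affine map with determinant $\eps^{-1}\det(T|_L)$. Measuring in $L$, we have $|\det(T|_L)|\cdot|M\cap L|=|TM\cap L|\ge|\Bb\cap L|$. Since $M\subseteq C\Bb$, it follows that
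\[
 |c(\Lambda)|\le C\eps^k|M\cap L|^k\,|c(\mathcal R\Lambda)|\le C\eps^k|M\cap L|\,|c(\mathcal R\Lambda)| .
\]
Finally, $M$ contains $\frac12(M\cap L)+\frac12\sqrt\eps\,(\Bb\cap L^\perp)$ and $\dim L^\perp=r$. Thus $|M\cap L|\le C\eps^{-r/2}|M|$.
\end{proof}

%-------------------------------------------------------------
\section{Parallel Sections of a Convex Set under a Generic Linear Map}\label{sect:sections}

\subsection{The Contact Theorem}

With $k$ fixed, let $(S_{m,r})$ be the statement that $|c(\Gamma)|=0$ for every contact system $\Gamma$ of type $(m,r)$.

\begin{lemma}\label{lem:subcritical}
The statement $(S_{m,r})$ holds for all $m\ge1$ and $0\le r<2k$.
\end{lemma}

\begin{proof}
If $n=0$, then (C1) forces $\Gamma$ to have at most one element. Otherwise we may assume that $\Gamma$ is standard and nonempty. Apply Lemma~\ref{lem:cover} with $Z=\pi(\Gamma)$, and apply (\ref{eqn:rescale}) to each set $\{\gamma\in\Gamma\,|\,\pi(\gamma)\in p^j+\frac1{16}M_j\}$. The quantity $|c(\cdot)|$ is uniformly bounded on normalized systems. Hence $|c(\Gamma)|\le C\eps^{k-r/2}$, and we let $\eps\to0$.
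\end{proof}

At the endpoint $r=2k$ an additional small factor is needed. We obtain it by showing that most cells are almost filled by the image of $\pi$, and that the limit of such cells contributes nothing. The argument is an induction on $m$. In the next three lemmas we assume
\begin{equation}\label{eqn:IH}
 r=2k,\quad\text{and either } m=1 \text{ or } (S_{m-1,r}) \text{ holds}.
\end{equation}
The contact systems in these lemmas are of type $(m,r)$ and need not be standard.

\begin{lemma}\label{lem:kink}
Assume (\ref{eqn:IH}). Let $\Gamma$ be a contact system and let $\psi:\R^n\to\R$ be any convex function. Then $c(\{\gamma\in\Gamma\,|\,\psi\text{ is not differentiable at }\theta\})$ is a null set.
\end{lemma}

\begin{proof}
For $1\le j\le n$ and $t\in\mathbb Q$, let $\Gamma_{j,t}$ be the set of tuples $(\theta,z_0+z,\ldots,z_k+z,0)$ such that $\gamma\in\Gamma$, the function $z$ supports $\psi$ at $\theta$, and the $j$th slope coordinate of $z_0+z$ equals $t$. This is a contact system; it is compact because $\partial\psi$ is locally bounded and has a closed graph. If $\psi$ is not differentiable at $\theta$, then some coordinate ranges over a nondegenerate interval on $\partial\psi(\theta)$. Hence $c(\gamma)\in c(\Gamma_{j,t})$ for some $j$ and $t$. It suffices to show that each compact set $c(\Gamma_{j,t})$ is null.

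For $b\in\R^k$, consider the tuples in $\Gamma_{j,t}$ for which the $j$th slope coordinates of the $k$ components of $c$ form the vector $b$. Among these tuples, the $j$th slope coordinate of each affine component is constant. Consequently, deleting the $j$th coordinate of $\theta$ and of all slopes preserves (C1), and it produces a contact system in $\R^{n-1}$.

If $j\ge m$, only $b=0$ occurs by (C2). The new system has type $(m,r-1)$ and the same image under $c$, which is null by Lemma~\ref{lem:subcritical}. If $j\le m-1$, the new system has type $(m-1,r)$, and its image under $c$ is the slice of $c(\Gamma_{j,t})$ at $b$. All these slices are null by (\ref{eqn:IH}), and Fubini's theorem applies.
\end{proof}

\begin{lemma}\label{lem:interior}
Assume (\ref{eqn:IH}), and let $\Gamma$ be a contact system. Then $c(\{\gamma\in\Gamma\,|\,\pi(\gamma)\in\operatorname{int}\pi(\Gamma)\})$ is a null set.
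\end{lemma}

\begin{proof}
Let $\psi:=\phi_0+\cdots+\phi_{k+1}$, with $\phi_i$ as in (\ref{eqn:phi}). By Lemma~\ref{lem:kink}, we need only consider $\gamma$ such that $\pi(\gamma)\in\operatorname{int}\pi(\Gamma)$ and $\psi$ is differentiable at $\theta$. Then each $\phi_i$ is differentiable at $\theta$, with tangent $z_i$. By upper semicontinuity of $\partial\psi$, there is an open box $O\ni\theta$ with $\partial\psi(O)\subseteq\pi(\Gamma)$.

Let $\vartheta\in O$ be a point of differentiability of $\psi$, and choose $\gamma'\in\Gamma$ with $\pi(\gamma')=\nabla\psi(\vartheta)$. Two supporting functions of $\psi$ with the same slope coincide, so $\sum_iz_i'$ supports $\psi$ at $\vartheta$. Since $z_i'\le\phi_i$, each $z_i'$ supports $\phi_i$ at $\vartheta$. Thus $\nabla(\phi_i-\phi_0)(\vartheta)=p_i'-p_0'\in L$ for $1\le i\le k$. This holds almost everywhere in $O$. Therefore, on $O$, the Lipschitz functions $\phi_i-\phi_0$ do not depend on the last $r$ variables.

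Write $\theta=(s,t)\in\R^{m-1}\times\R^r$, and choose $\bar t\in\mathbb Q^r$ with $(s,\bar t)\in O$. Regard $c_i:=z_i-z_0\in H$ as an affine function on $\R^{m-1}$. As $s'\to s$,
\[
 \phi_i(s',\bar t)-\phi_0(s',\bar t)=\phi_i(s',t)-\phi_0(s',t)=c_i(s')+o(\|s'-s\|).
\]
Let $\bar z_0$ support $\phi_0(\cdot,\bar t)$ at $s$. Then $\phi_i(s',\bar t)\ge(\bar z_0+c_i)(s')+o(\|s'-s\|)$, with equality at $s'=s$. By convexity, $\bar z_0+c_i$ supports $\phi_i(\cdot,\bar t)$ at $s$.

For an integer $R$, the tuples $(s,\bar z_0,\ldots,\bar z_k,0)$ in which $\|s\|\le R$ and each $\bar z_i$ supports $\phi_i(\cdot,\bar t)$ at $s$ form a contact system of type $(m,0)$. We have shown that $c(\gamma)$ lies in the image of one of these systems. There are countably many pairs $(\bar t,R)$, and each image is null by Lemma~\ref{lem:subcritical}.
\end{proof}

\begin{lemma}\label{lem:compact}
Assume (\ref{eqn:IH}). For every $\beta>0$ there is $\tau>0$ with the following property. Let $\Gamma$ be a normalized contact system and $M$ a compact convex set with $\Bb\subseteq M\subseteq\sqrt n\,\Bb$. If $|\frac18M\setminus\pi(\Gamma)|\le\tau|M|$, then the set
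\[
 E(\Gamma,M):=c\big(\{\gamma\in\Gamma\,|\,\pi(\gamma)\in\tfrac1{16}M\}\big)
\]
has measure at most $\beta$.
\end{lemma}

\begin{proof}
Suppose not. Then there are pairs $(\Gamma_j,M_j)$ that satisfy the hypothesis with $\tau_j\to0$, while $|E(\Gamma_j,M_j)|>\beta$. All these sets are nonempty and uniformly bounded. Along a subsequence, $\Gamma_j\to\Gamma$ and $M_j\to M$ in the Hausdorff metric. Conditions (C1) and (C2) pass to the limit, so $\Gamma$ is a contact system.

We claim that $\frac18M\subseteq\pi(\Gamma)$. Otherwise, some closed ball in the interior of $\frac18M$ misses the compact set $\pi(\Gamma)$. For large $j$ this ball lies in $\frac18M_j\setminus\pi(\Gamma_j)$, contradicting $\tau_j\to0$.

Consequently $\frac1{16}M\subseteq\operatorname{int}\pi(\Gamma)$, and the compact set $E(\Gamma,M)$ is null by Lemma~\ref{lem:interior}. It has an open neighborhood of measure less than $\beta$. Every limit point of a sequence of points $e_j\in E(\Gamma_j,M_j)$ belongs to $E(\Gamma,M)$. Hence this neighborhood contains $E(\Gamma_j,M_j)$ for large $j$, a contradiction.
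\end{proof}

\begin{theorem}\label{thm:contact}
If $0\le r\le2k$, then $|c(\Gamma)|=0$ for every contact system $\Gamma$ of type $(m,r)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:subcritical} and induction on $m$, we may assume (\ref{eqn:IH}). We may also assume that $\Gamma$ is standard and nonempty. Let $\Phi$ be given by (\ref{eqn:Phi}), and let $\Gamma_0$ be the set of $\gamma\in\Gamma$ such that $\Phi$ is not differentiable at $\theta$. By Lemma~\ref{lem:kink} and inner regularity of Lebesgue measure, it suffices to prove $|E|=0$ for each compact $E\subseteq c(\Gamma)\setminus c(\Gamma_0)$. Define the compact sets
\[
 \Gamma_1:=\{\gamma\in\Gamma\,|\,c(\gamma)\in E\},\qquad Z:=\pi(\Gamma_1),
\]
and note that $\Gamma_1\cap\Gamma_0=\emptyset$.

First, $\sup_{p\in Z}\operatorname{diam}M_\eps(p)\to0$ as $\eps\to0$. Otherwise, compactness yields $\gamma\in\Gamma_1$ and $q\ne0$ such that $\Phi^*(p+q)+\Phi^*(p-q)=2\Phi^*(p)$, where $p=\pi(\gamma)$. The function (\ref{eqn:Delta}) then vanishes at $p+q$. So both $p$ and $p+q$ lie in $\partial\Phi(\theta)$, which contradicts $\gamma\notin\Gamma_0$.

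Apply Lemma~\ref{lem:cover} to $Z$. The sets $p^j+\frac18M_j$ have bounded overlap and lie in neighborhoods that shrink to the compact set $Z$. Hence
\begin{equation}\label{eqn:defect}
 \delta(\eps):=\sum_j\big|(p^j+\tfrac18M_j)\setminus Z\big|\ \longrightarrow\ 0\qquad\text{as }\eps\to0 .
\end{equation}
Fix $\beta>0$, and take $\tau$ from Lemma~\ref{lem:compact}. Call $j$ \emph{full} if the $j$th term in (\ref{eqn:defect}) is at most $\tau|M_j|$. The sum of $|M_j|$ over the other indices is at most $\delta(\eps)/\tau$.

Let $\Lambda_j\subseteq\Lambda_j^+$ be the sets of $\gamma\in\Gamma_1$ with $\pi(\gamma)\in p^j+\frac1{16}M_j$ and with $\pi(\gamma)\in p^j+\frac18M_j$, respectively. Let $T_j$ and $\mathcal R_j$ be given by Lemma~\ref{lem:rescale} at $p^j$. If $j$ is full, the pair $(\mathcal R_j\Lambda_j^+,T_jM_j)$ satisfies the hypothesis of Lemma~\ref{lem:compact}, so $|c(\mathcal R_j\Lambda_j)|\le\beta$. For every $j$ we have $|c(\mathcal R_j\Lambda_j)|\le C$. The sets $c(\Lambda_j)$ cover $E$, so (\ref{eqn:rescale}) with $r=2k$ gives
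\[
 |E|\ \le\ C\sum_j|M_j|\,|c(\mathcal R_j\Lambda_j)|\ \le\ C\beta+C\delta(\eps)/\tau .
\]
Let $\eps\to0$ and then $\beta\to0$.
\end{proof}

\subsection{Generic Linear Maps}

For compact convex sets $K_0,\ldots,K_k\subseteq\R^m\times\R^r$, let $\mathcal T(K_0,\ldots,K_k)$ be the set of $(c_1,\ldots,c_k)\in\R^{m\times k}$ with the following property: there are $\nu=(u,\mu)\in\R^m\times\R^r$ with $u\ne0$ and points $z_i\in F(K_i;\nu)$ such that $z_i-z_0=(c_i,0)$ for $1\le i\le k$.

\begin{lemma}\label{lem:translations}
The set $\mathcal T(K_0,\ldots,K_k)$ is null if $r\le2k$. It is null for every $r$ if the $K_i$ are semialgebraic.
\end{lemma}

\begin{proof}
Suppose $r\le2k$. After one of finitely many signed permutations of the first $m$ coordinates, and a positive scaling of $\nu$, we have $\nu=(1,\theta)$. Then $\nu^Tz=z(\theta)$. For an integer $R$, the tuples $(\theta,z_0,\ldots,z_k,0)$ with $\|\theta\|\le R$, $z_i\in F(K_i;(1,\theta))$ and $z_i-z_0\in H$ form a contact system. Theorem~\ref{thm:contact} gives the first claim.

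If the $K_i$ are semialgebraic, so is $\mathcal T$. If it is not null, it contains a nonempty open set. By semialgebraic choice and $C^1$ cell decomposition \cite[Chapters 6 and 7]{vdD98}, on a smaller open set we can choose $\nu$ and the $z_i$ as $C^1$ functions of $c$. The function $c'\mapsto\nu(c)^Tz_i(c')$ is maximal at $c'=c$, so its derivative vanishes there. The same is then true of $c'\mapsto\nu(c)^T(z_1(c')-z_0(c'))=u(c)^Tc_1'$. Hence $u(c)=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sections}
Let $K\subseteq\R^N\times\R^r$ be closed and convex, and let $m,k\ge1$. Suppose that $0\le r\le2k$, or that $K$ is semialgebraic. Then almost every $A\in\R^{m\times N}$ has the following property. For all $u,w\in\R^m$ with $u\ne0$ and all $\mu,\eta\in\R^r$, the convex set
\begin{equation}\label{eqn:fiber}
 \big\{x\in\R^N\,\big|\,Ax=w,\ \ (x,\eta)\in F\big(K;(A^Tu,\mu)\big)\big\}
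\end{equation}
has dimension less than $k$.
\end{theorem}

\begin{proof}
Suppose the set (\ref{eqn:fiber}) has dimension at least $k$. Then its projection to some set $I$ of $k$ coordinates has nonempty interior. Hence it contains points $x^0,\ldots,x^k$ with $x^i_I=q+te_i$, where $q\in\mathbb Q^k$, $0<t\in\mathbb Q$, $e_0=0$, and $e_1,\ldots,e_k$ is the standard basis of $\R^k$. Scale $(u,\mu)$ so that $\|u\|=1$, and choose an integer $R$ that bounds $\|\mu\|$ and all $\|(x^i,\eta)\|$.

There are countably many choices of $(I,q,t,R)$. Fix one. The set $\mathcal N$ of matrices for which such $u,\mu,\eta,x^0,\ldots,x^k$ exist is closed, by compactness. Fix the columns $A_{\bullet I^c}$ as well, and define the compact convex sets
\[
 K_i:=\big\{(A_{\bullet I^c}\,x_{I^c},\ \eta')\,\big|\,(x,\eta')\in K,\ x_I=q+te_i,\ \|(x,\eta')\|\le R\big\},\qquad 0\le i\le k .
\]
They do not depend on $A_{\bullet I}$, and they are semialgebraic if $K$ is. If $A\in\mathcal N$, then $z_i:=(A_{\bullet I^c}\,x^i_{I^c},\eta)$ lies in $F(K_i;(u,\mu))$. Furthermore, $Ax^i=Ax^0$ gives $z_i-z_0=(-tA_{\bullet I}e_i,0)$. Thus $-tA_{\bullet I}\in\mathcal T(K_0,\ldots,K_k)$. By Lemma~\ref{lem:translations} and Fubini's theorem, $\mathcal N$ is null.
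\end{proof}

\subsection{Comparison with Related Results in the Literature}\label{subsect:comparison}

For $r=0$ and $k=1$, Theorem~\ref{thm:sections} is the result of \cite{ELR70,Zal72}; see also \cite[Section 2.3]{Sch14}. The use of Macbeath regions and the reduction to common supporting hyperplanes of slices both come from \cite{ELR70}. Pavlica and Zaj\'i\v{c}ek \cite{PZ07} connected such hyperplanes with tangents to differences of convex functions, and Fu, Pokorn\'y and Rataj \cite{FPR17} refined this connection. Contact systems encode the same idea.

For $m=k=1$ and $r=2$, Theorem~\ref{thm:contact} is a form of the Morse--Sard theorem for differences of convex functions in the plane, which was announced by Landis and proved in \cite{PZ06}. Density arguments at an endpoint are also familiar from Sard's theorem under Lipschitz hypotheses \cite{Bates93}. We know of no earlier proof of the endpoint for $m\ge2$. In that case the limit of rescaled cells may have kinks, and Lemma~\ref{lem:kink} is what removes them.

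\begin{remark}\label{rem:directions}
Let $K$ be a convex body, and let $V$ be a subspace of dimension $N\ge2$ and codimension at most two. Consider the segments of $K$ that are parallel to $V$ and lie in a supporting hyperplane not parallel to $V$. \emph{Their directions form a null set in the unit sphere of $V$.} Indeed, identify $V$ with $\R^N$ and take $m=N-1$ and $k=1$. If $N(A)$ is spanned by such a direction, then the $V$-component of the normal of the hyperplane is $A^Tu$ for some $u\ne0$. So $A$ is exceptional in Theorem~\ref{thm:sections}. Codimension one goes back to Larman and Rogers \cite{LR71}. Directions parallel to a fixed subspace are also studied in \cite{PZ07}; we could not consult its full text, and it may contain further cases of this remark. The statement fails in codimension three (cf.\ Remark~\ref{rem:sharp}).
\end{remark}

%-------------------------------------------------------------
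\section{Dimension of the Solution Set for All Tuning Parameters}\label{sect:bounds}

In this section $m,r\ge1$, the functions $g_i$ and the set $\Pcal$ are fixed. The exceptional sets of matrices depend on these data only, and not on $f$, $y$, $\eta$ or $\lambda$. We use the closed convex set
\begin{equation}\label{eqn:K}
 K:=\{(x,\eta)\in\R^N\times\R^r\,|\,x\in\Pcal,\ g(x)\le\eta\}.
\end{equation}

\subsection{The BPDN-II-like Problem}

\begin{theorem}\label{thm:constrained}
For almost every $A\in\R^{m\times N}$, the solution set $X$ of every regular instance of (\ref{eqn:C}) satisfies the following.
\begin{itemize}
 \item[(i)] $\dim X\le\lfloor(r-1)/2\rfloor$. In particular, the solution is unique if $r\le2$.
 \item[(ii)] If the $g_i$ are gauges and $\Pcal$ is a cone, then $\dim X\le\max\{0,\lfloor(r-2)/2\rfloor\}$. In particular, the solution is unique if $r\le3$.
 \item[(iii)] If the $g_i$ and $\Pcal$ are semialgebraic, then the solution is unique for every $r$. If the $g_i$ are PA and $\Pcal$ is polyhedral, this holds without strict feasibility.
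\end{itemize}
\end{theorem}

\begin{proof}
Let $w$ be the common value of $Ax$ on $X$, and put $u:=-\nabla f(w-y)\ne0$. By the first-order optimality condition, the maximum of $u^TAx$ over the feasible set is $u^Tw$. By strict feasibility \cite[Theorem 28.2]{Roc70}, or by linear programming duality in the polyhedral case, there is $\lambda\in\R^r_+$ such that
\[
 u^TAx'-\lambda^T\big(g(x')-\eta\big)\le u^Tw\qquad\text{for all }x'\in\Pcal .
\]
Hence $u^TAx'-\lambda^T\eta'\le u^Tw-\lambda^T\eta$ for all $(x',\eta')\in K$. Therefore $X\times\{\eta\}\subseteq F(K;(A^Tu,-\lambda))$, and $X$ is contained in a set of the form (\ref{eqn:fiber}). Theorem~\ref{thm:sections} gives (i) with $k=\lceil r/2\rceil$, and it gives (iii) with $k=1$.

In case (ii), strict feasibility implies $\eta_r>0$. The set $K$ is a cone, so the same face of $K$ contains $\eta_r^{-1}(X\times\{\eta\})$. Thus $\eta_r^{-1}X$ is contained in a set of the form (\ref{eqn:fiber}) for the slice $\{(x,\eta')\in\R^N\times\R^{r-1}\,|\,(x,\eta',1)\in K\}$. Apply Theorem~\ref{thm:sections} to this slice with $k=\max\{1,\lceil(r-1)/2\rceil\}$.
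\end{proof}

\begin{remark}\label{rem:regular}
Both regularity conditions are needed. If $m<N$, $\Pcal=\R^N$, and a strictly feasible vector fits $y$ exactly, then the least squares solution set has dimension at least $N-m$. As for strict feasibility, let $\Pcal\subseteq\R^4$ be the convex hull of the points $(\cos t,\sin t,t,t^2)$ and $(-\cos t,-\sin t,t,t^2)$ with $0\le t\le4$. Let $g_1(x)=-x_3$ and $g_2(x)=x_4$. For $\eta=(-t,t^2)$ the feasible set is a segment with direction $(\cos t,\sin t,0,0)$, and every $A\in\R^{1\times4}$ annihilates one of these directions.
\end{remark}

\subsection{The LASSO-like Problem}

\begin{theorem}\label{thm:penalized}
For almost every $A\in\R^{m\times N}$, the solution set $X$ of every regular instance of (\ref{eqn:L}) has dimension at most $r-1$.
\end{theorem}

\begin{proof}
Define $w$ and $u\ne0$ as in the previous proof. Each $x\in X$ maximizes $u^TAx-\lambda^Tg(x)$ on $\Pcal$. If $\lambda=0$, then Theorem~\ref{thm:sections} applied to $\Pcal\subseteq\R^N\times\R^0$ gives uniqueness. Otherwise we discard the $g_i$ with $\lambda_i=0$, which involves finitely many subfamilies. So we may assume that all $\lambda_i>0$.

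For $x\in X$ we have $(x,g(x))\in F(K;(A^Tu,-\lambda))$. Since $\lambda^Tg$ is constant on $X$, each $g_i$ is both convex and concave there. Hence $g$ is affine on $X$, and $d:=\dim g(X)\le r-1$. Choose a set $J$ of $d$ indices such that $g_J(X)$ has nonempty interior in $\R^J$. Choose $x^\circ$ in the relative interior of $X$ such that $q:=g_J(x^\circ)$ is rational. The set $X^\circ:=\{x\in X\,|\,g(x)=g(x^\circ)\}$ has dimension $\dim X-d$. It is contained in a set of the form (\ref{eqn:fiber}) for
\[
 K_{J,q}:=\{(x,\eta_{J^c})\,|\,(x,\eta)\in K,\ \eta_J=q\}\subseteq\R^N\times\R^{r-d}.
\]
Apply Theorem~\ref{thm:sections} with $k=r-d$ to the countably many sets $K_{J,q}$. For almost every $A$ we get $\dim X-d\le r-d-1$.
\end{proof}

%-------------------------------------------------------------
\section{Sharpness of the Dimension Bounds}\label{sect:sharp}

\subsection{The BPDN-II-like Problem}

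We construct a norm whose max-formulation has one linear piece for each point of a union of Cantor sets. The first lemma is a digit construction in the spirit of Whitney's example \cite{Whi35}.

\begin{lemma}\label{lem:cantor}
Let $k\ge1$ and $\ell\ge2k+1$. There are a set $\Omega_0\subseteq[2,3]^\ell$, a constant $C$, and a map $\Psi$ from $\Omega_0$ onto the unit sphere of $\R^{k+1}$ such that $\|\Psi(\omega)-\Psi(\omega')\|\le C\|\omega-\omega'\|^2$ for all $\omega,\omega'\in\Omega_0$.
\end{lemma}

\begin{proof}
Let $b:=2\cdot4^k$, so that $(b/2)^\ell\ge b^{2k}$. Then there is a surjection $e$ from $\{0,2,\ldots,b-2\}^\ell$ onto $\{0,1,\ldots,b^2-1\}^k$. For a sequence of digits $d_j\in\{0,2,\ldots,b-2\}^\ell$, send the point $\sum_{j\ge1}d_jb^{-j}\in[0,1]^\ell$ to $\sum_{j\ge1}e(d_j)b^{-2j}$. If two sequences first differ at the index $j$, then the two points are at distance at least $b^{-j}$, and their images are at distance at most $\sqrt k\,b^{2-2j}$. So the map is well defined, satisfies the quadratic estimate, and is onto $[0,1]^k$. Translate its domain by $(2,\ldots,2)$, and compose it with a Lipschitz map of $[0,1]^k$ onto the sphere.
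\end{proof}

\begin{theorem}\label{thm:sharp}
Let $m\ge1$, $\ell\ge3$, $k:=\lfloor(\ell-1)/2\rfloor$, $f:=\frac12\|\cdot\|^2$ and $\Pcal:=\R^N$. Consider the following property of a matrix $A\in\R^{m\times N}$:
\begin{itemize}
 \item[$(*)$] there is $\eta$ such that, for all $y$ in a nonempty open set, the problem (\ref{eqn:C}) is regular and its solution set has dimension at least $k$.
\end{itemize}
Let $\mathcal G$ be the set of matrices in $\R^{m\times N}$ whose $m\times m$ minors are all nonzero. Then the following hold.
\begin{itemize}
 \item[(i)] For $N=m+k+\ell$, there are $r=\ell+1$ seminorms such that every $A\in\mathcal G$ satisfies $(*)$.
 \item[(ii)] For $N=m+k+\ell$ and any compact set $\mathcal G_0\subseteq\mathcal G$, there are $r=\ell+1$ norms such that every $A\in\mathcal G_0$ satisfies $(*)$.
 \item[(iii)] For $N=m+k+\ell-1$, there are $r=\ell$ convex functions such that every $A\in\mathcal G$ satisfies $(*)$.
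\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\Omega_0$ and $\Psi$ from Lemma~\ref{lem:cantor}. Let $\Omega$ be the union of the copies $2^{-j}\operatorname{diag}(\sigma)\Omega_0$ over integers $j\ge0$ and $\sigma\in\{\pm1\}^\ell$. Extend $\Psi$ by $\Psi(2^{-j}\operatorname{diag}(\sigma)\omega):=\sigma_1\Psi(\omega)$. Then $\Psi$ is odd and maps every copy onto the sphere. Each copy has positive distance from the union of the others. Hence for each $\omega\in\Omega$ there is $C_\omega\ge1$ with
\begin{equation}\label{eqn:holder}
 \|\Psi(\omega')-\Psi(\omega)\|\le C_\omega\|\omega'-\omega\|^2\qquad\text{for all }\omega'\in\Omega .
\end{equation}
Write $x=(\xi,\zeta,\chi)\in\R^{k+1}\times\R^\ell\times\R^{m-1}$ and $\rho(\omega):=\sqrt{1+\|\omega\|^2}$. Numbering the functions from $0$, define the seminorms
\[
 g_0(x):=\max\Big\{\|\chi\|,\ \sup_{\omega\in\Omega}\frac{\Psi(\omega)^T\xi+\omega^T\zeta}{\rho(\omega)}\Big\},\qquad g_i(x):=|\zeta_i|\quad(1\le i\le\ell).
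\]
The function $g_0$ is a norm. Indeed, if $g_0(x)=0$, then $\chi=0$ and $\Psi(\omega)^T\xi+\omega^T\zeta=0$ on $\Omega$. Letting $j\to\infty$ gives $\xi=0$, and varying $\sigma$ then gives $\zeta=0$.

For $\omega\in\Omega$, let $\delta_\omega:=1/(2C_\omega(1+9\ell))$, and define the relatively open convex set
\[
 X_\omega:=\big\{(\Psi(\omega)+v,\ \omega,\ \chi)\,\big|\,v\perp\Psi(\omega),\ \|v\|<\delta_\omega,\ \|\chi\|<1\big\},
\]
which has dimension $k+m-1$. We claim that $g_0=\rho(\omega)$ on $X_\omega$. Let $\omega'\in\Omega$, and write $\rho=\rho(\omega)$ and $\rho'=\rho(\omega')$. The Cauchy--Schwarz inequality gives $(\rho\rho')^2-(1+\omega^T\omega')^2\ge\|\omega-\omega'\|^2$ and $|1+\omega^T\omega'|\le\rho\rho'\le1+9\ell$. Hence
\[
 \rho\rho'-1-\omega^T\omega'\ \ge\ \frac{\|\omega-\omega'\|^2}{2(1+9\ell)} .
\]
Together with (\ref{eqn:holder}), this yields
\[
 \Psi(\omega')^T\big(\Psi(\omega)+v\big)+\omega^T\omega'\ \le\ 1+\big(\Psi(\omega')-\Psi(\omega)\big)^Tv+\omega^T\omega'\ \le\ \rho\rho',
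\]
with equality when $\omega'=\omega$. This proves the claim.

Now let $A=[A_\xi\ A_\zeta\ A_\chi]\in\mathcal G$, and choose $u\ne0$ with $A_\chi^Tu=0$. Since the minors are nonzero, the range of $A_\chi$ is $u^\perp$, and $u$ is not orthogonal to any other column. Scale $u$ so that $\|A_\xi^Tu\|=1$, and put $h:=A_\zeta^Tu$. Let $\sigma$ be the sign vector of $h$, and let $j\ge0$ be the least integer with $3\cdot2^{-j}<\min_i|h_i|$. In the corresponding copy choose $\omega$ with $\Psi(\omega)=A_\xi^Tu$. Then $h_i-\omega_i$ has the sign of $\omega_i$ for every $i$. Set $\eta_0:=\rho(\omega)$ and $\eta_i:=|\omega_i|$. The origin is strictly feasible, the set $X_\omega$ is feasible, and every feasible $x$ satisfies
\begin{equation}\label{eqn:exposed}
 u^TAx=\big(\Psi(\omega)^T\xi+\omega^T\zeta\big)+(h-\omega)^T\zeta\ \le\ \rho(\omega)^2+\sum_{i=1}^\ell|h_i-\omega_i|\,|\omega_i|,
\end{equation}
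with equality on $X_\omega$.

Let $y=Ax^*+tu$ with $x^*\in X_\omega$ and $t>0$. These vectors $y$ fill a set with nonempty interior, because the range of $A_\chi$ is $u^\perp$. By (\ref{eqn:exposed}), every $x\in X_\omega$ with $Ax=Ax^*$ solves (\ref{eqn:C}), and its residual is $tu\ne0$. Since $AX_\omega$ lies in a hyperplane, these solutions form a set of dimension at least $(k+m-1)-(m-1)=k$.

(ii) The quantity $\min_i|h_i|$ is a positive continuous function of $A\in\mathcal G$. Hence the bounds $\eta_i$ chosen above stay away from zero on $\mathcal G_0$. The sets $X_\omega$ are uniformly bounded. For $1\le i\le\ell$, replace $g_i$ by the norm $\max\{|\zeta_i|,\kappa\|x\|\}$ with a small $\kappa>0$. The feasible set shrinks but still contains $X_\omega$, so the argument in (i) applies.

(iii) Restrict $g_0,\ldots,g_{\ell-1}$ from (i) to the hyperplane $\zeta_\ell=1$, which we identify with $\R^N$. Given $A\in\mathcal G$, choose $u$ as in (i), and insert $u$ into $A$ as the missing column for $\zeta_\ell$. Then $h_\ell=\|u\|^2>0$, and the construction in (i) yields $\omega$ with $\omega_\ell>0$. Use the bounds $\eta_i/\omega_\ell$ for $0\le i<\ell$. The set $\omega_\ell^{-1}X_\omega$ lies in the hyperplane and is feasible. By (\ref{eqn:exposed}) and homogeneity, its points maximize $u^TAx$ over the feasible set, since the inserted column contributes only a constant. The point with $\zeta_\ell=1$ and all other entries zero is strictly feasible, because there $g_0\le1<\rho(\omega)/\omega_\ell$. The last paragraph of the proof of (i) now applies.
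\end{proof}

\begin{remark}\label{rem:sharp}
Statement (iii) matches Theorem~\ref{thm:constrained}(i), and statements (i) and (ii) match Theorem~\ref{thm:constrained}(ii). In (ii), the set $\mathcal G_0$ can have Gaussian measure arbitrarily close to one. Two features of the example are unavoidable. The functions cannot all be semialgebraic, by Theorem~\ref{thm:constrained}(iii). The vector $\eta$ must depend on $A$, by Theorem~\ref{thm:sections} with $r=0$. Finally, take $\ell=3$ and $V=\{x\,|\,\zeta=0\}$. Every direction in $V$ is parallel to some $X_\omega$, so the unit ball of $g_0$ shows that Remark~\ref{rem:directions} fails in codimension three.
\end{remark}

\subsection{The LASSO-like Problem}

\begin{example}
The bound in Theorem~\ref{thm:penalized} is attained by polyhedral gauges. Let $N=m+r-1$, $\Pcal=\R^N$ and $f=\frac12\|\cdot\|^2$. Let $g_i(x)=|x_i|$ for $i<r$, and $g_r(x)=\sum_{j\ge r}|x_j|$. Suppose the last $m$ columns of $A$ are independent, and choose $u$ with $(A^Tu)_j=1$ for all $j\ge r$. Put $\lambda_i:=|(A^Tu)_i|$ for $1\le i\le r$. Choose $x^*\in\{\pm1\}^N$ with $x_j^*(A^Tu)_j\ge0$ for all $j$, and let $y:=Ax^*+u$. Near $x^*$ the penalty has gradient $A^Tu$. Hence every nearby $x$ with $Ax=Ax^*$ is a solution, with residual $u\ne0$. These solutions form a set of dimension $r-1$.
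\end{example}

%-------------------------------------------------------------
\section{Applications to the Sparse Fused LASSO}\label{sect:fused}

Let $f=\frac12\|\cdot\|^2$, $\Pcal=\R^N$, $g_1(x)=\|x\|_1$ and $g_2(x)=\sum_{j<N}|x_{j+1}-x_j|$. Then (\ref{eqn:C}) and (\ref{eqn:L}) are the two versions of the sparse fused LASSO in \cite[Section 5.3]{MS19}. For any fixed positive $\lambda$, the penalized version has a unique solution for almost all data \cite{AT19,ST22}. The next theorem shows that exceptional weights nevertheless exist for almost all data, and that they account for an open set of bounds $\eta$.

\begin{theorem}\label{thm:fused}
Let $1\le m<N$. For almost every $(A,y)$ there are $\varrho>0$, $t_0>0$ and a nonempty open set $U\subseteq\R^2$ such that
\begin{itemize}
 \item[(i)] for $\lambda=(t,t\varrho)$ with $0<t<t_0$, the solution set of (\ref{eqn:L}) is a nondegenerate segment;
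 \item[(ii)] for each $\eta\in U$, the problem (\ref{eqn:C}) has a unique solution, and this vector is not the unique solution of (\ref{eqn:L}) for any $\lambda\in\R^2_+$.
\end{itemize}
\end{theorem}

\begin{proof}
The hyperplanes $x_j=0$ and $x_j=x_{j+1}$ partition $\R^N$ into finitely many relatively open convex cones. On each of them, $g_1$ and $g_2$ are linear and have constant subdifferentials. Take $A$ of rank $m$ outside the exceptional sets of Theorems~\ref{thm:constrained} and~\ref{thm:penalized} for the families $\{g_1\}$, $\{g_2\}$ and $\{g_1,g_2\}$. Take $y$ outside all proper subspaces of the form $A\operatorname{span}\Fcal$, where $\Fcal$ is one of the cones. Then $y\ne0$, and every cone $\Fcal$ that meets $S:=\{x\,|\,Ax=y\}$ satisfies $A\operatorname{span}\Fcal=\R^m$.

We first show that $g_1$ and $g_2$ have no common minimizer on $S$. Observe that if $x$ minimizes $g_i$ on $S$ and $g_i(x)>0$, then it is the only minimizer. Indeed, $A^Tu\in\partial g_i(x)$ for some $u$, and $u\ne0$ because $u^Ty=g_i(x)$. All the minimizers then solve the regular problem $\min_{x'}\frac12\|Ax'-y-u\|^2+g_i(x')$, to which Theorem~\ref{thm:penalized} applies with $r=1$.

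Suppose $x\in\Fcal$ is a common minimizer. As the only minimizer of $g_1$, it has at most $m$ nonzero entries, so it has a zero entry. Split $x$ into maximal blocks of equal consecutive entries. The number of nonzero blocks is $\dim\Fcal\ge m$, so there are at least $m+1$ blocks, and $g_2(x)>0$. Some nonzero $v\in N(A)$ is constant on every block. The function $s\mapsto g_2(x+sv)$ is affine near $0$ and minimal at $0$, hence locally constant. This contradicts the uniqueness of the minimizer of $g_2$.

Next, suppose that $g_1+\varrho g_2$ has a unique minimizer $x(\varrho)$ on $S$ for every $\varrho>0$. This minimizer is continuous in $\varrho$, since the map is locally bounded and has a closed graph. It takes finitely many values, because uniqueness and $x(\varrho)\in\Fcal$ force $\Fcal\cap S=\{x(\varrho)\}$. So it is constant. Letting $\varrho\to0$ and $\varrho\to\infty$ gives a common minimizer of $g_1$ and $g_2$, which is impossible.

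Hence for some $\varrho>0$ there are infinitely many minimizers, and two of them lie in one cone $\Fcal$. Their difference $v\ne0$ belongs to $N(A)\cap\operatorname{span}\Fcal$. As above, there is $u\ne0$ with $A^Tu\in\partial(g_1+\varrho g_2)(x)$, and this holds for all $x\in\Fcal$. The set $A\Fcal$ is open and contains $y$. Choose $t_0>0$ such that $y-tu\in A\Fcal$ for $0<t<t_0$. Every point of
\[
 Q_t:=\{x\in\Fcal\,|\,Ax=y-tu\}
\]
satisfies the optimality condition of (\ref{eqn:L}) with $\lambda=(t,t\varrho)$. The set $Q_t$ contains a segment parallel to $v$. The solution set is compact and, by Theorem~\ref{thm:penalized}, has dimension at most one. This proves (i).

The union $Q$ of the sets $Q_t$ for $0<t<t_0$ is a relatively open convex set of dimension two. Each $x\in Q$ solves (\ref{eqn:L}) for some $\lambda$, so it solves (\ref{eqn:C}) with $\eta=g(x)$. Its residual is nonzero, and by Theorem~\ref{thm:constrained}(iii) it is the only solution. Thus the linear map $g$ is injective on $Q$, and $U:=g(Q)$ is open. For any $\lambda$, the objective of (\ref{eqn:L}) is affine on the line $x+\R v$ near $x$. So $x$ cannot be its unique minimizer. This proves (ii).
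\end{proof}

%-------------------------------------------------------------
\section{Conclusions}\label{sect:conclusion}

We have determined how large a solution set can be when the measurement matrix is generic and $r$ tuning parameters are chosen afterwards. In the penalized problem, each parameter after the first can add one dimension, already for PA functions. In the constrained problem, PA functions give uniqueness for every $r$, while general convex functions allow one more dimension for every two parameters after the first. Consequently, convexity alone guarantees uniqueness for up to two constraints, or up to three norm constraints, and for no larger number.

%-------------------------------------------------------------
\end{document}
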